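# Generating Classical Correlations from EPR Pairs Is NP-Hard at Every Constant Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two parties who share a quantum state, the *seed*, want to sample a prescribed classical correlation by local measurements. Chen, Lin, Lin, Wei and Yao proved that it is NP-hard to decide whether a given pure seed does this exactly. We show that the hardness survives every constant error below one, even when the seed consists of EPR pairs. Fix $\varepsilon\in(0,1)$ and an integer $c\ge0$. Given $n$ and a correlation $P$ written out as a matrix, it is NP-hard to distinguish two cases. In the first, $n$ EPR pairs generate $P$ exactly. In the second, every correlation generated by any seed with $n+c$ qubits per party is at total variation distance at least $1-\varepsilon$ from $P$. The reduction is deterministic and uses polynomially bounded numbers. As a consequence, for every fixed error in $(0,1)$, the approximate quantum correlation complexity is NP-hard to estimate within any additive constant.

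## 1 Introduction

Sampling a joint distribution without communication is one of the simplest uses of entanglement. Alice and Bob hold the two halves of a seed state, and each performs one measurement. The seed *generates* a classical correlation $P$ if the measurements can be chosen so that the pair of outcomes has distribution $P$.

The least size of such a seed, counted in qubits per party, is the quantum correlation complexity $\mathsf Q(P)$ [Zha12]. Jain, Shi, Wei and Zhang [JSWZ13] proved that
$$\mathsf Q(P)=\lceil\log_2\operatorname{rank}_{\rm psd}(P)\rceil .$$
Here the PSD-rank is the least $r$ for which $P(x,y)=\operatorname{tr}(C_xC'_y)$ with complex positive semidefinite $r\times r$ matrices $C_x,C'_y$.

Chen, Lin, Lin, Wei and Yao [CLL+23] asked whether a *specified* seed generates $P$, and proved that this is NP-hard for pure seeds. Their reduction writes a SUBSET-SUM instance into the Schmidt coefficients. It gives weak NP-hardness, with no constant separation between the two cases. This leaves open whether the problem becomes easy if the seed is maximally entangled, if a large error is tolerated, or if a few extra qubits are available. We show that it remains hard when all three relaxations are made together.

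### Contributions

- For fixed $\varepsilon\in(0,1)$ and $c$, we prove that it is NP-hard to distinguish correlations generated exactly by $n$ EPR pairs from correlations that have fidelity at most $\varepsilon$ with every correlation of PSD-rank at most $2^{n+c}$ (Theorem 2.1). The resulting gap in total variation distance, $0$ against $1-\varepsilon$, is the widest possible among constant gaps. In particular, the problem of [CLL+23] is strongly NP-hard.
- We prove an amplification result for correlations built on sparse set systems (Proposition 2.4). It turns one linear inequality, valid for models of bounded local dimension, into a fidelity bound for a tensor power.
- We extend the hardness to mixed seeds, to a constant amount of communication, and to the approximate correlation complexity (Section 5).

The degree of the polynomial bounding the reduction depends on $\varepsilon$ and $c$, and we make no claim for nonconstant values of these parameters. Our target correlation is part of the input, whereas the reduction in [CLL+23] uses a fixed target and varies the seed.

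### Related work

Shitov proved that deciding the exact PSD-rank is complete for the existential theory of the reals, for real [Shi17] and for complex factors [Shi23]. Stark [Sta15] proved NP-hardness of fitting a quantum model of least dimension exactly to partial data. Huang [Hua14] proved NP-hardness of computing several entanglement measures to high precision. Gillis, Saha, Sicilia and Vandaele [GSSV26] proved strong NP-hardness of finding a real low-rank matrix with prescribed absolute values, and of the least-squares version. We know of no earlier NP-hardness result for generating a correlation from a quantum seed with a constant gap in total variation distance.

Our proof uses several known ideas. The encoding of labels follows the long code and its Fourier analysis [BGS98, Hås01]. Forming a measurement from operator-valued Fourier coefficients follows the entangled linearity test of Ito and Vidick [IV12]. Filling cycles with random triangles is a form of Gromov's cone argument [Gro10]. Making rare tests frequent by repetition is related to birthday repetition [AIM14] and to anchoring [BVY17]. The amplification uses weak regularity [FK99], an energy pigeonhole as in [Tao06], and a summation identity modelled on the Chen–Stein method [Che75].

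### Preliminaries

For matrices, $\langle X,Y\rangle=\operatorname{tr}(X^\dagger Y)$, $\|X\|$ is the Frobenius norm, and $\|X\|_p$ is the Schatten $p$-norm. A correlation is a nonnegative matrix whose entries sum to one. The fidelity of two correlations is $F(P,Q)=\sum_{x,y}\sqrt{P(x,y)Q(x,y)}$. Their total variation distance is $1-\sum\min(P,Q)\ge1-F(P,Q)$.

A *label cover* instance is a bipartite multigraph with a map $\pi_e:\Sigma\to\Sigma$ on each edge $e=(u,u')$, where $u$ is the left end. A labeling $\ell$ satisfies $e$ if $\pi_e(\ell(u))=\ell(u')$. The value of the instance is the largest fraction of edges that one labeling satisfies. We use the following standard form of the PCP theorem.

**Lemma 1.1** ([ALM+98, Din07, Raz98]). *There is an absolute constant $\rho_0<1$ such that for every $s>0$ there are $\Sigma$, $\Delta$ and a polynomial-time reduction from 3SAT to label cover over $\Sigma$ with these properties. The multigraph is $\Delta$-regular, and its normalized biadjacency matrix has second singular value at most $\rho_0$. The value is $1$ for satisfiable formulas and at most $s$ otherwise.*

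*Proof.* The PCP theorem and the preprocessing lemma of [Din07] give binary constraint systems with a constant gap and a constant alphabet, on regular graphs of constant degree with normalized second eigenvalue at most a constant $\rho<1$. Take the directed edges as left vertices, labeled by satisfying pairs, and join each to its tail and its head. This biregular game has a constant gap, and its second singular value is at most $\sqrt{(1+\rho)/2}$.

Parallel repetition [Raz98] lowers the value below $s$ and preserves the bound on the singular value. Copying all right vertices equally often makes the two degrees equal, without changing either quantity. Repeating labels makes the alphabets equal. ∎

A function on a product of two finite probability spaces defines an operator between their $L^2$ spaces, and so has an operator norm. The next lemma is usually stated for the cut norm. For bounded functions, a small cut norm implies a small operator norm.

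**Lemma 1.2** ([FK99]). *For all $B,\tau>0$ there is $N$ with the following property. For every complex function $r$ with $|r|\le B$ on a product of two finite probability spaces, each space has a partition into at most $N$ parts such that $r$ is within $\tau$, in operator norm, of its conditional expectation on the product partition.*

## 2 The case that the seed consists of EPR pairs

### 2.1 On the complexity of approximate generation

**Theorem 2.1.** *Fix $\varepsilon\in(0,1)$ and an integer $c\ge0$. There is a deterministic polynomial-time reduction from 3SAT to pairs $(n,P)$, with $P$ a rational correlation written out as a matrix, such that:*

1. *if the formula is satisfiable, then $n$ EPR pairs generate $P$ exactly;*
2. *otherwise, $F(P,Q)\le\varepsilon$ for every correlation $Q$ with $\operatorname{rank}_{\rm psd}(Q)\le2^{n+c}$.*

*Both $2^n$ and a common denominator of the entries of $P$ are polynomially bounded.*

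### 2.2 Sound set systems

Up to a small padding block, the hard correlation is a tensor power of a correlation of the following kind.

**Definition 2.2.** Let $0<\kappa\le1/(2m)$, and put $\nu=m\kappa^2$. An *$(m,\kappa)$-system* consists of the following data.

- A graph of maximum degree at most $m$ on a set $V$ of $d$ points.
- Finite sets of *rows* $a$ and *columns* $b$, with positive weights $\alpha_a$ and $\beta_b$. Each carries a nonempty clique, denoted by the same letter, with $|a|\le3$ and $|b|\le2$. Cliques may be repeated. For all points $v\ne w$,
$$\sum_{a\ni v}\alpha_a=\sum_{b\ni v}\beta_b=1,\qquad \sum_{a\ni v,w}\alpha_a\le\kappa,\qquad\sum_{b\ni v,w}\beta_b\le\kappa .$$
- A correlation $P_0$ with $P_0(a,b)\le\alpha_a\beta_b|a\cap b|^2/d$.
- A test $\varphi(a,b)\in[-1,1]$ that vanishes unless $|a\cap b|=2$. When $|a\cap b|=2$ we say that $a$ and $b$ *collide*.

The system is *$(k,\delta)$-sound* if
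$$\frac1d\sum_{a,b}\varphi(a,b)\,\alpha_a\beta_b\Big\|\sum_{v\in a\cap b}U_{a,v}\psi_vW_{b,v}^\dagger\Big\|^2\ \ge\ (\mathbb E_{P_0}\varphi+\delta\nu)\ \mathbb E_v\|\psi_v\|^2\tag{1}$$
for all $k\times k$ matrices $\psi_v$ and all isometries $U_{a,v},W_{b,v}$ from $\mathbb C^k$ into a finite-dimensional Hilbert space.

Soundness for $k$ implies soundness for smaller dimensions, by padding. The next two propositions are proved in Sections 3 and 4.

**Proposition 2.3** (Construction). *There is an absolute constant $\delta\in(0,1]$ such that for every $k$ there is $m$ with the following property. For every fixed rational $\kappa\in(0,1/(2m)]$ there is a polynomial-time reduction from 3SAT to $(m,\kappa)$-systems such that:*

1. *for a satisfiable formula, the maximally entangled state of Schmidt rank $d$ generates $P_0$;*
2. *for an unsatisfiable formula, the system is $(k,\delta)$-sound.*

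*The entries of $P_0$ have a common denominator $O(d)$.*

**Proposition 2.4** (Amplification). *For all $\delta,\varepsilon\in(0,1]$ and $K\ge1$ there is $k$ with the following property. For every $m$ there are a rational $\kappa\in(0,1/(2m)]$ and an integer $t$ such that, for every $(k,\delta)$-sound $(m,\kappa)$-system and every complex matrix $M$ of rank at most $Kd^t$,*
$$\sum_{x,y}\sqrt{P_0^{\otimes t}(x,y)}\;|M(x,y)|\le\varepsilon\|M\| .$$

The two statements can be combined because $k$ in Proposition 2.4 does not depend on $m$.

*Proof of Theorem 2.1.* Take $\delta$ from Proposition 2.3. Apply Proposition 2.4 with error $\varepsilon/4$ and $K=2^{c+3}/\varepsilon^2$ to get $k$. Then obtain $m$ from Proposition 2.3, and $\kappa,t$ from Proposition 2.4. All of these are constants.

Build the system and put $D=d^t$. Let $n$ be least with $2^n\ge4D/\varepsilon^2$, and write $2^n=qD+r$ with $0\le r<D$. Output the block-diagonal correlation
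$$P=\frac{qD}{2^n}P_0^{\otimes t}\ \oplus\ \Big[\frac r{2^n}\Big].$$
The size bounds are immediate.

Suppose the formula is satisfiable. Each party splits $\mathbb C^{2^n}$ into $q$ coordinate blocks of dimension $D$ and one of dimension $r$, and measures the block. The outcomes agree. On a block of dimension $D$ the parties generate $P_0^{\otimes t}$, and on the last block they output the extra label. This generates $P$.

Suppose the formula is unsatisfiable, and let $Q(x,y)=\operatorname{tr}(C_xC'_y)$ with factors of size at most $2^{n+c}\le KD$. For the labels of $P_0^{\otimes t}$, draw independent circular complex Gaussian vectors $g_x,h_y$ with covariances $C_x,C'_y$. The matrix $M(x,y)=g_x^\dagger h_y$ has rank at most $KD$, and
$$\mathbb E|M(x,y)|^2=Q(x,y),\qquad \mathbb E|M(x,y)|^4=2\,\mathbb E(g_x^\dagger C'_yg_x)^2\le4Q(x,y)^2 .$$
By Hölder's inequality, $\mathbb E|M(x,y)|\ge\frac12\sqrt{Q(x,y)}$. Also $\mathbb E\|M\|\le1$. Hence
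$$F(P,Q)\le\sqrt{r/2^n}+2\,\mathbb E\sum_{x,y}\sqrt{P_0^{\otimes t}(x,y)}\,|M(x,y)|\le\frac\varepsilon2+\frac\varepsilon2 .\qquad∎$$

## 3 A sound system from label cover

We prove Proposition 2.3. The labels are hidden in the relative phases of the measurement vectors, so that $P_0$ can be computed without knowing a labeling.

### 3.1 The construction

Take the instance of Lemma 1.1 with $s=1/(4k^2)$. Split its edges into perfect matchings indexed by $\mathbb Z_\Delta$, and let $z_e$ be the index of the edge $e$. Put
$$\Lambda=\mathbb Z_3^\Sigma,\qquad\Gamma=\Lambda\times\mathbb Z_2^\Sigma\times\mathbb Z_\Delta,\qquad\omega=e^{2\pi\mathrm i/3}.$$

**Points.** A point is a triple $(u,i,Y)$. Its *cloud* $u$ is a vertex of the instance, its *name* $i$ lies in $\{1,\dots,20\}$, and its *table* $Y$ lies in $\Gamma^{20}$. Two points $(u,i,Y)$ and $(u',i',Y')$ with $i\ne i'$ have the *colour*
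$$Y(i')+Y'(i)=(\lambda,\sigma,z)\in\Gamma .$$
They are adjacent if $u=u'$, or if $u$ and $u'$ are joined in matching $z$. The resulting graph is regular of degree $m=38|\Gamma|^{20}$.

**Strands.** An adjacent pair carries two *twin strands*, with indices $\iota=0,1$. Traversed from the smaller name to the larger, a strand has *voltage* $\lambda+\iota(-1)^\sigma\in\Lambda$. Reversing the strand negates its voltage. The *type* of a strand is its colour together with its index.

A strand is *left* or *right* if it lies inside a left or a right cloud, and *cross* otherwise. There are $md/4$ left strands, $md/4$ right strands and $md/2$ cross strands.

Fix an edge $e=(u,u')$. A type is *admissible* for a pair of points in these two clouds if the points are in the same cloud, or if $z=z_e$. The *$e$-voltage* of such a strand is its voltage, composed with $\pi_e$ when the strand is a right strand. Voltages add along walks.

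**Samples.** A *sample over $e$* is drawn as follows. Fix a list of formal points, each with a cloud in $\{u,u'\}$ and a name. Each is *attached* to some earlier formal points, whose names differ from one another and from its own. First choose admissible types for the attached pairs. Then choose the tables in order, each uniformly subject to the prescribed colours towards earlier points. Different formal points may turn out equal.

**Lemma 3.1.** *Given the types, any two or three pairwise attached points of a sample are uniformly distributed subject to the colours among them.*

*Proof.* The number of choices at each step is positive and does not depend on earlier choices. So the tables form a uniformly random solution of all the colour equations.

For names $i\ne i'$ and $\gamma\in\Gamma$, add $\gamma$ to entry $i'$ of every table named $i$, and subtract $\gamma$ from entry $i$ of every table named $i'$. This preserves the set of solutions. So does shifting entry $i$ of every table named $i$. These shifts act transitively on the tables of the chosen points that have the prescribed colours among them. ∎

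**Triangles.** A *random triangle* is drawn as follows. Choose $e$ and an ordered triple of distinct names uniformly. Assign clouds to the three names uniformly among the seven assignments that use $u$. Choose three admissible types uniformly, subject to the $e$-voltages summing to zero around the triangle. Finally draw the sample. Let $\tau(T)$ be the probability of obtaining the triple of strands $T$.

At most one side is a right strand. So each side is accompanied by another whose $e$-voltage, before conditioning, is uniform on $\Lambda$. The type of each side is therefore uniform. It follows that a random side of a random triangle is left, cross or right with probability $2/7$, $4/7$ or $1/7$, and is uniform within its kind. In particular,
$$0<\sum_{T\ni s}\tau(T)\le\frac4{md}\quad\text{for every strand }s.\tag{2}$$

**Rows and columns.** A *signing* of a triangle or a strand gives its points signs $\pm1$, with $+1$ at the smallest name.

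- Each signed triangle $T$ with $\tau(T)>0$ is a row of weight $\kappa\,md\,\tau(T)/32$.
- Each signed strand is a column of weight $\kappa/4$.

By (2), a pair of points has total row weight at most $\kappa$, and the same holds for columns. So each point has row weight and column weight at most $m\kappa\le1/2$. Add one singleton row and one singleton column at each point to bring these totals to $1$.

For a colliding pair, let $\epsilon$ be the product of the four signs on $a\cap b$. Define
$$P_0(a,b)=\frac{\alpha_a\beta_b}d\cdot\begin{cases}|a\cap b|&\text{if }|a\cap b|\le1,\\2+2\epsilon&\text{if the strand of $b$ is a side of }a,\\2-\epsilon&\text{if it is the twin of a side of }a.\end{cases}$$
The terms in $\epsilon$ cancel over the two signings of a strand, so the entries sum to one. There are $O(d)$ rows and columns. The weights have a constant common denominator, because $d$ is a constant multiple of the number of edges of the instance.

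**Completeness.** Let $\ell$ satisfy every edge. Give an oriented strand of voltage $\lambda$ the phase $\omega^{\lambda(\ell(u))}$, where $u$ is its cloud, or its left cloud if it is a cross strand. Since $\pi_e(\ell(u))=\ell(u')$, the phases multiply to $1$ around every triangle.

Hence each row $a$ has a vector in $\mathbb C^V$, supported on $a$ and with entries of modulus $\sqrt{\alpha_a}$, in which the ratio of entries along each side is the phase of that side times the signs of its ends. The same holds for each column. Summing over signings cancels the off-diagonal entries of the outer products, so each family forms a measurement.

The phases of twins have ratio $\omega^{\pm1}$, because $(-1)^\sigma$ is nowhere zero. Moreover $|1+\epsilon|^2=2+2\epsilon$ and $|1+\epsilon\omega^{\pm1}|^2=2-\epsilon$. So the squared overlap of the vectors of $a$ and $b$ is $dP_0(a,b)$. After conjugating Alice's vectors, these measurements generate $P_0$ from the maximally entangled state.

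### 3.2 Walks with equal voltages

From now on the formula is unsatisfiable. Fix $\psi_v,U_{a,v},W_{b,v}$ as in (1), normalized so that $\mathbb E_v\|\psi_v\|^2=1$.

Write $U_{T,v}$ for the isometries of the all-plus row of $T$. Write $W_{s,v}$ for the isometries of the column of $s$ with signs $(+,-)$, each multiplied by the sign of $v$. If the ends $v,w$ of $s$ are points of $T$, put
$$\operatorname{err}(T,s)=\big\|U_{T,v}\psi_vW_{s,v}^\dagger-U_{T,w}\psi_wW_{s,w}^\dagger\big\| .$$
For a random side $s$ of a random triangle $T$, with twin $s'$, define
$$\eta=\mathbb E\operatorname{err}(T,s)^2,\qquad\xi=\mathbb E\big[\operatorname{err}(T,s')^2\ \big|\ s\text{ is left}\big].$$
The corresponding values for $P_0$ are $0$ and $3$. We will show that both cannot be nearly attained.

In Lemmas 3.2 and 3.3 we assume $\eta\le1$. For random matrices or numbers, $X\approx X'$ means $\mathbb E\|X-X'\|^2=O(\eta)$. All implied constants in the rest of this section are absolute.

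For a side $s$ of $T$ oriented from $v$ to $w$, define the contractions
$$A_{T,s}=U_{T,w}^\dagger U_{T,v},\qquad A_s=\mathbb E[A_{T,s}\mid s],\qquad B_s=W_{s,w}^\dagger W_{s,v}.$$
Reversing $s$ replaces each by its adjoint. Multiply the matrix inside $\operatorname{err}(T,s)$ by $U_{T,w}^\dagger$ on the left and by $W_{s,v}$ on the right, and then average over $T$ given $s$. This gives
$$A_{T,s}\psi_v\approx\psi_wB_s\approx A_s\psi_v .\tag{3}$$
The triangle inequality also gives $\|\psi_v\|\approx\|\psi_w\|$.

Let $v,w,v'$ be the points of $T$ in any order, and denote sides by their ends. Since $\|(I-U_{T,w}U_{T,w}^\dagger)U_{T,v}\psi_v\|\le\operatorname{err}(T,vw)$, we have $A_{T,wv'}A_{T,vw}\psi_v\approx A_{T,vv'}\psi_v$. By (3),
$$A_{wv'}A_{vw}\psi_v\approx A_{wv'}\psi_wB_{vw}\approx A_{T,wv'}\psi_wB_{vw}\approx A_{T,wv'}A_{T,vw}\psi_v .$$
The same steps apply with $v$ in place of $v'$. Therefore
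$$A_{wv'}A_{vw}\psi_v\approx A_{vv'}\psi_v,\qquad A_{wv}A_{vw}\psi_v\approx\psi_v .\tag{4}$$
These relations remain valid when the three names and the assignment of left and right clouds are fixed, since each such choice has an absolute positive probability.

For a walk $p=s_1\cdots s_l$, put $A_p=A_{s_l}\cdots A_{s_1}$ and $B_p=B_{s_l}\cdots B_{s_1}$. Call a random walk *regular* if it follows a fixed sequence of attached pairs in a sample over a uniformly random $e$ and, given $e$, each of its strands has a uniform admissible type. The types may depend on one another, but they are chosen before the tables.

By Lemma 3.1, we can apply (3) and (4) to one strand at a time. For a regular walk of bounded length from $o$ to $o'$, this gives
$$A_p\psi_o\approx\psi_{o'}B_p,\qquad A_p^\dagger A_p\psi_o\approx\psi_o,\qquad\|\psi_o\|\approx\|\psi_{o'}\| .\tag{5}$$

**Lemma 3.2.** *Let $p,p'$ be regular walks from $o$ to $o'$ in a common sample that uses at most seven names. Suppose their lengths sum to a number $l$ with $3\le l\le12$, and their $e$-voltages are always equal. Then $A_p\psi_o\approx A_{p'}\psi_o$.*

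*Proof.* Let $v_0,\dots,v_l=v_0$ be the closed walk formed by $p$ and the reverse of $p'$. Give position $i$ the potential equal to the $e$-voltage of the first $i$ steps. Positions $0$ and $l$ both have potential zero.

Extend the sample by points $y_1,\dots,y_l,y$ in the left cloud, with distinct unused names and independent uniform potentials in $\Lambda$. Attach them so as to form the triangles
$$(v_{i-1},v_i,y_i),\qquad(v_i,y_i,y_{i+1}),\qquad(y_i,y_{i+1},y),$$
with indices modulo $l$. Give each new strand a uniform admissible type, subject to its voltage being the difference of the potentials at its ends.

In each of these triangles the types are uniform subject to total $e$-voltage zero. By Lemma 3.1, each is distributed as a random triangle with fixed names and a fixed assignment of clouds. So (3) and (4) apply to all of them.

Consider two moves on walks: exchanging two sides of one of these triangles for the third, and inserting or deleting a strand followed by its reverse. The first two families of triangles move the closed walk to $v_0,y_1,\dots,y_l,y_1,v_0$. The third family contracts this to the empty walk. Thus a fixed sequence of $O(1)$ moves turns $p$ into $p'$.

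Suppose a move replaces a segment $q$, starting at a point $v$, by $q'$. Let $p_0$ be the part of the walk before it. By (3) and (4),
$$(A_q-A_{q'})A_{p_0}\psi_o\approx(A_q-A_{q'})\psi_vB_{p_0}\approx0 .$$
The rest of the walk contributes a contraction. Summing over the moves proves the lemma. ∎

### 3.3 Decoding a labeling

**Lemma 3.3.** $\xi\le\frac52+O(\sqrt\eta)$.

*Proof.* **Norms.** For a random $e=(u,u')$, choose $o$ in cloud $u$ and $o'$ in cloud $u'$ independently, with fixed distinct names. Attach a point $w$ of cloud $u$, with a third name, to both, using independent uniform types. Let $r$ be the regular walk $o,w,o'$.

By (5), $\|\psi_o\|\approx\|\psi_{o'}\|$. The normalized matrix of the joint distribution of $(o,o')$ has second singular value at most $\rho_0$. So both norms have variance $O(\eta)$, and their means differ by $O(\sqrt\eta)$. Varying the names and using the normalization, we get
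$$\mathbb E_v\big|\,\|\psi_v\|^2-1\big|=O(\sqrt\eta).\tag{6}$$

It suffices to bound $\xi$ conditioned on the names of the two ends of $s$. Use these as the names of $o$ and $w$. Fix five further names, one for $o'$ and two for each of the loops defined next.

**Measurements.** For $\lambda\in\Lambda$, a *random $\lambda$-loop at $o$* is drawn inside the cloud of $o$ as follows. Choose a uniform point $v$ with the first loop name, and a uniform $\lambda'\in\Lambda$. Independently attach two points with the second loop name, each to $o$ and $v$. Their types are uniform subject to the two resulting walks from $o$ to $v$ having voltages $\lambda'+\lambda$ and $\lambda'$. Follow the first walk and return along the second.

Let $A(v,\lambda')$ be the conditional mean of $A_p$ over such a two-step walk of voltage $\lambda'$, given $o$ and $v$. Expand it as $\sum_{q\in\Lambda}\hat A(v,q)\,\omega^{q\cdot\lambda'}$, and put
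$$E^o_q=\mathbb E_v\,\hat A(v,q)^\dagger\hat A(v,q)\ge0 .$$
Parseval's identity gives $\sum_qE_q^o\le I$. For a random $\lambda$-loop $p$ at $o$,
$$\mathbb E[A_p\mid o,\lambda]=\mathbb E_{v,\lambda'}A(v,\lambda')^\dagger A(v,\lambda'+\lambda)=\sum_q\omega^{q\cdot\lambda}E_q^o .\tag{7}$$
The same construction at $o'$, with $B$ in place of $A$, gives operators $G^{o'}_q$. Write $|q|$ for the size of the support of $q$, and set
$$\theta=\mathbb E\sum_{|q|=1}\langle\psi_o,E^o_q\psi_o\rangle .$$

**Bounding $\xi$ by $\theta$.** Let $s$ go from $o$ to $w$. The walk along $s$ and back along its twin $s'$ has a voltage $f$ that is uniform in $\{\pm1\}^\Sigma$ and independent of $o$. Note that $\mathbb E_f\,\omega^{q\cdot f}=(-1/2)^{|q|}$.

Expand the square defining $\xi$ and average over $T$ given $s$. Then use (3) and (6), and compare this walk with a random $f$-loop by Lemma 3.2 and (7). We obtain
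$$\begin{aligned}\xi&=\mathbb E\big[\|\psi_o\|^2+\|\psi_w\|^2-2\operatorname{Re}\langle\psi_wB_{s'},A_s\psi_o\rangle\big]\\&=2-2\operatorname{Re}\mathbb E\langle\psi_o,A_{s'}^\dagger A_s\psi_o\rangle+O(\sqrt\eta)\\&=2-2\sum_q(-\tfrac12)^{|q|}\,\mathbb E\langle\psi_o,E_q^o\psi_o\rangle+O(\sqrt\eta)\\&\le2+\theta+\tfrac14+O(\sqrt\eta).\end{aligned}\tag{8}$$
The last step uses $-2(-1/2)^{|q|}\le1/4$ for $|q|\ne1$.

**Bounding $\theta$.** Choose a uniform $\lambda\in\Lambda$, independently of $e$ and $r$. Let $p$ be a random $(\lambda\circ\pi_e)$-loop at $o$ followed by $r$. Let $p'$ be $r$ followed by an independently drawn random $\lambda$-loop at $o'$. These walks have equal $e$-voltages. By Lemma 3.2, (5) and (6),
$$\mathbb E\langle A_p\psi_o,\psi_{o'}B_{p'}\rangle=1+O(\sqrt\eta).$$

Define $\pi_*q\in\Lambda$ by summing $q$ over the fibres of $\pi_e$, so that $q\cdot(\lambda\circ\pi_e)=(\pi_*q)\cdot\lambda$. Average over the two loops by (7), and then over $\lambda$. The left side becomes
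$$\mathbb E\sum_q\big\langle\psi_oB_r^\dagger,\ E_q^o\,(A_r^\dagger\psi_{o'})\,G^{o'}_{\pi_*q}\big\rangle .$$
Put $\zeta=\psi_oB_r^\dagger$. By (5) for the reverse of $r$, we have $A_r^\dagger\psi_{o'}\approx\zeta$. The map $X\mapsto\sum_qE^o_qXG^{o'}_{\pi_*q}$ is a contraction for the Frobenius norm. Hence
$$\mathbb E\sum_q\langle\zeta,E_q^o\zeta G^{o'}_{\pi_*q}\rangle\ge1-O(\sqrt\eta).$$

Each term lies between $0$ and $\langle\psi_o,E^o_q\psi_o\rangle$, because $\zeta\zeta^\dagger\le\psi_o\psi_o^\dagger$. So the terms with $|q|=1$ have expected sum at least $\theta-O(\sqrt\eta)$. On the other hand, their sum is at most $\|\psi_o\|^2\min(1,Z)$, where
$$Z=\sum_{|q|=1}\operatorname{tr}E_q^o\ \operatorname{tr}G^{o'}_{\pi_*q}.$$
By (6), $\theta\le\mathbb EZ+O(\sqrt\eta)$.

Now label the instance at random, independently at each vertex. A left vertex picks a uniform point $o$ with the fixed name in its cloud, and then picks $q$ with probability $\operatorname{tr}(E^o_q)/k$. If $|q|=1$, its label is the element of the support of $q$. In all other cases its label is arbitrary. A right vertex does the same with $o'$ and $G^{o'}$.

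If $q$ is supported on a single label, then $\pi_*q$ is supported on the image of that label under $\pi_e$. So the expected fraction of satisfied edges is at least $\mathbb EZ/k^2$. The value is at most $1/(4k^2)$, and therefore $\mathbb EZ\le1/4$. Substituting in (8) proves the lemma. ∎

*Proof of Proposition 2.3.* It remains to define the test. By Lemma 3.3 there is an absolute rational $\eta_0\in(0,1]$ such that $\eta\le\eta_0$ implies $\xi\le11/4$.

Let $a$ be the all-plus row of $T$, and let $b$ be a strand with signs $(+,-)$. Put $\varphi(a,b)=1$ if this strand is a side of $T$, and $\varphi(a,b)=-\eta_0/3$ if it is the twin of a left side of $T$. Put $\varphi=0$ on all other pairs.

With $h=2\eta_0/21$, the left side of (1) equals $\frac{3\nu}{128}(\eta-h\xi)$, while $\mathbb E_{P_0}\varphi=\frac{3\nu}{128}(-3h)$. Since half of the points lie in left clouds, we always have $\xi\le8$. If $\eta>\eta_0$, then $\eta-h\xi\ge0$. Otherwise $\eta-h\xi\ge-11h/4$. Thus (1) holds with $\delta=3h/512$. ∎

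## 4 Amplifying the gap by a tensor power

We prove Proposition 2.4. We split the square root of $P_0^{\otimes t}$, with arbitrary phases, into a part of bounded local rank and a part that is nearly orthogonal to all matrices of rank $Kd^t$. Soundness then shows that the first part is small.

### 4.1 Collisions in a tensor power

Let $\mu$ be a large integer, to be chosen from $\delta$ and $\varepsilon$. Let $\kappa$ be the reciprocal of a large multiple of $m$. Put
$$t=\mu/\nu,\qquad L=8\mu,\qquad D=d^t,\qquad P_t=P_0^{\otimes t}.$$
Then $t$ is an integer. In this section, constants in $O(\cdot)$ depend only on $\delta$. A term $o(1)$ tends to zero as $\kappa\to0$ with the other constants fixed, uniformly over all systems and in particular over $d$.

A row $x=(x_1,\dots,x_t)$ of $P_t$ has weight $\alpha_x=\prod_j\alpha_{x_j}$ and carries the box $\prod_jx_j\subseteq V^t$. Columns $y$ are treated in the same way. For an intersecting pair, let $J(x,y)$ be the set of coordinates that collide, so that $|x\cap y|=2^{|J|}$. Let $S(x,y)=\sum_j\varphi(x_j,y_j)$.

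The rows through a point of $V$ form a probability space, and so do the columns. Two independent rows or columns through a point share a second point with probability at most $m\kappa^2=\nu$. Hence
$$\frac1d\sum_{|a\cap b|=2}\alpha_a\beta_b\le\frac\nu2,\tag{9}$$
and a pair drawn from $P_0$ collides with probability at most $2\nu$.

Write $\mathbb E_{P_0}\varphi=s_0\nu$, so that $|s_0|\le2$. Under $P_t$, the number $|J|$ has mean at most $2\mu$, and $S$ has mean $s_0\mu$. Both have variance at most $2\mu$. By Chebyshev's inequality, the set
$$\mathcal G=\{(x,y):\ x\cap y\ne\emptyset,\ |J|\le4\mu,\ S\le(s_0+\delta/4)\mu\}$$
satisfies
$$P_t(\mathcal G)\ge1-O(1/\mu).\tag{10}$$

For $I\subseteq\{1,\dots,t\}$ and $z\in V^I$, let $X_z$ and $Y_z$ be the product probability spaces of rows and columns through $z$. For a function $r$ on $X_z\times Y_z$, let $\|r\|_{{\rm op},z}$ be its operator norm.

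**Lemma 4.1.** *Let $N_z(x,y)$ indicate that no coordinate in $I$ collides, and let $n_z$ be its mean. Then $n_z\ge e^{-2\mu}$ and $\|N_z-n_z\|_{{\rm op},z}=o(1)$.*

*Proof.* The collision indicator $c_j$ of coordinate $j$ has mean at most $\nu$, so $n_z\ge(1-\nu)^t\ge e^{-2\mu}$.

With either argument fixed, $c_j$ has mean at most $2\kappa$. By Schur's test its operator norm is at most $2\kappa$. So $1-c_j$ has norm at most $1$ and second singular value at most $2\kappa$. The same two bounds hold for the tensor product $N_z$.

The function $\mathbb E_yN_z(x,y)$ is a product of independent $[0,1]$-valued variables, each of variance at most $2\kappa\nu$. Its variance is therefore at most $2\kappa\mu$, and the same holds for $\mathbb E_xN_z(x,y)$.

Split each $L^2$ space into the constants and the functions of mean zero. Then $N_z$ is within $o(1)$ of a block-diagonal operator $n_z\oplus N'$. Its second singular value is $o(1)$ and $n_z\ge e^{-2\mu}$, so $N'$ has operator norm $o(1)$. ∎

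### 4.2 A local criterion for a small Schatten norm

A *kernel* is a complex function $r(x,y)$ that vanishes on disjoint pairs. Its matrix is
$$\hat r(x,y)=\sqrt{\alpha_x\beta_y/D}\;r(x,y),$$
and we write $\|r\|=\|\hat r\|$ and $\langle r,r'\rangle=\langle\hat r,\hat r'\rangle$.

**Lemma 4.2.** *If $|r|\le1$ and $\|r\|_{{\rm op},v}\le\tau$ for all $v\in V^t$, then*
$$D\|\hat r\|_4^4\le e^{O(\mu)}\tau^{1/4}+o(1).$$

*Proof.* Let $Z_0$ be the identity plus $\kappa$ times the adjacency matrix of the graph, and let $Z=Z_0^{\otimes t}$. The rows containing both $p$ and $q$ have total weight at most $Z(p,q)$, and so do the columns. The diagonal entries of $Z_0^2$ are at most $1+\nu$, and its other entries are at most $3\kappa$. We have
$$D\|\hat r\|_4^4=\frac1D\sum_{x,x',y,y'}\alpha_x\alpha_{x'}\beta_y\beta_{y'}\;r(x,y)\,\overline{r(x,y')}\,r(x',y')\,\overline{r(x',y)} .$$

Split the last three factors evenly among the points $p\in x\cap y'$, $o\in x'\cap y'$ and $q\in x'\cap y$, respectively. Assign the first factor to a single point $v\in x\cap y$ by the following rule. If $q_j\in x_j$, put $v_j=q_j$. Otherwise let $v_j$ be the other point of $y_j$.

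For fixed $v,p,q$, the pairs $(x,y)$ that occur form a rectangle. It is given by $x\ni v,p$ and $y\ni v,q$, together with $q_j\notin x_j$ whenever $v_j\ne q_j$. It is empty if $p_j=q_j\ne v_j$ for some $j$. Define
$$c(v,p,q)=\sup_{|g|,|h|\le1}\Big|\sum_{x\ni v,p}\ \sum_{y\ni v,q}\alpha_x\beta_y\,r(x,y)g(x)h(y)\Big| .$$
Summing over $x'$, $y'$ and $o$ gives
$$D\|\hat r\|_4^4\le\mathbb E_v\sum_{p,q}Z^2(p,q)\,c(v,p,q),\tag{11}$$
where no coordinate has $p_j=q_j\ne v_j$. Fix $v$. Only pairs with $Z(v,p)Z(v,q)>0$ contribute.

First consider the terms in which $v_j,p_j,q_j$ are distinct for some $j$. Use $c(v,p,q)\le Z(v,p)Z(v,q)$. In one coordinate, the weights $Z_0(v_j,p_j)Z_0(v_j,q_j)Z_0^2(p_j,q_j)$ sum to $1+O(\nu)$, and distinct triples contribute at most $3m^2\kappa^3$. So these terms total at most
$$3tm^2\kappa^3e^{O(\mu)}=3\mu m\kappa\,e^{O(\mu)}=o(1).$$

In the remaining terms, $p$ and $q$ differ from $v$ in disjoint sets of coordinates. Let $l(p,q)$ be the total number of these coordinates, so that $Z^2(p,q)\le e^\mu(3\kappa)^{l(p,q)}$. Let $b(p,q)$ be the fourth power of the Schatten $4$-norm of the matrix $\sqrt{\alpha_x\beta_y}\,r(x,y)$ restricted to $x\ni v,p$ and $y\ni v,q$. This norm dominates the operator norm, so
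$$c(v,p,q)\le\kappa^{l(p,q)/2}\,b(p,q)^{1/4}.$$
By Hölder's inequality, the remaining terms total at most
$$e^\mu\Big(\sum_{p,q}(3^{4/3}\kappa^2)^{l(p,q)}\Big)^{3/4}\Big(\sum_{p,q}b(p,q)\Big)^{1/4}\le e^{O(\mu)}\Big(\sum_{p,q}b(p,q)\Big)^{1/4}.$$

Extend the last sum to all $p,q\in V^t$. For independent $x,x'\in X_v$ and $y,y'\in Y_v$, it equals
$$\mathbb E\Big[|x\cap x'|\,|y\cap y'|\;r(x,y)\,\overline{r(x,y')}\,r(x',y')\,\overline{r(x',y)}\Big].$$
For fixed $x',y'$, this tests $r(x,y)$ against a function of $x$ times a function of $y$. It is therefore at most
$$\tau\,\big(\mathbb E|x\cap x'|^2\ \mathbb E|y\cap y'|^2\big)^{1/2}\le\tau(1+8\nu)^t\le\tau e^{8\mu}.$$
Substituting in (11) completes the proof. ∎

### 4.3 Kernels of bounded local rank

Let $\mathcal C_\ell$ be the set of families $f=(f_v)_{v\in V^t}$ of functions on $X_v\times Y_v$ of the form
$$f_v(x,y)=g_v(x)^\dagger h_v(y),$$
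where $g_v(x),h_v(y)\in\mathbb C^\ell$ have entries of modulus at most $1$. Put $\mathcal C_0=\{0\}$. These sets are compact, and $\mathcal C_\ell+\lambda\mathcal C_{\ell'}\subseteq\mathcal C_{\ell+\ell'}$ for $|\lambda|\le1$.

Write $\|f\|^2=\mathbb E_v\mathbb E_{X_v\times Y_v}|f_v|^2$, and define the kernel
$$\mathcal Tf(x,y)=\mathbf 1_{|J(x,y)|\le L}\sum_{v\in x\cap y}f_v(x,y).$$
By the Cauchy–Schwarz inequality, $\|\mathcal Tf\|^2\le2^L\|f\|^2$.

**Lemma 4.3.** *If the system is $(2^L\ell,\delta)$-sound and $f\in\mathcal C_\ell$, then*
$$\|\mathbf 1_{\mathcal G}\mathcal Tf\|\le O(\mu^{-1/2})\,\|\mathcal Tf\|+o(1).$$

*Proof.* **Patterns.** The *pattern* of an intersecting pair is $\pi=(J,x_J,y_J)$. It determines $S$. Put $\lambda(\pi)=d^{-|J|}\alpha_{x_J}\beta_{y_J}$. By (9), $\sum_\pi\lambda(\pi)\le e^\mu$. Let $Q(\pi)$ be the contribution to $\|\mathcal Tf\|^2$ of the pairs with pattern $\pi$.

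Fix $\pi$ with $|J|<L$, and let $k'=2^{|J|}\ell$. For $z\in V^{J^c}$ and $x\in X_z$, let $G_z(x)\in\mathbb C^{k'}$ be the concatenation of the vectors $g_{(v_J,z)}(x_J,x)$ over $v_J\in x_J\cap y_J$. Define $H_z(y)$ from $h$ in the same way, and put
$$\rho_z=\mathbb E\,G_zG_z^\dagger,\qquad\sigma_z=\mathbb E\,H_zH_z^\dagger,\qquad\psi_z=\rho_z^{1/2}\sigma_z^{1/2}.$$
The function $|G_z(x)^\dagger H_z(y)|^2$ has mean $\|\psi_z\|^2$. It is a sum of $k'^2$ products of a bounded function of $x$ and a bounded function of $y$. By Lemma 4.1,
$$Q(\pi)=\lambda(\pi)\,\mathbb E_z\mathbb E_{x,y}\big[N_z\,|G_z^\dagger H_z|^2\big]=\lambda(\pi)\big(\mathbb E_z\,n_z\|\psi_z\|^2+o(1)\big).\tag{12}$$

**Adding one collision.** Let $\pi+(j,a,b)$ be the pattern with one more collision $(a,b)$ in a coordinate $j\notin J$. Write $z=(v,z')$ with $v=z_j$. For $a\ni v$, let $\mathbf G_{a,v}:\mathbb C^{k'}\to L^2(X_{z'})$ send a vector $\phi$ to the function $x\mapsto G_z(a,x)^\dagger\phi$. Define $\mathbf H_{b,v}$ likewise. As in (12),
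$$Q(\pi+(j,a,b))=\lambda(\pi)\frac{\alpha_a\beta_b}d\Big(\mathbb E_{z'}\,n_{z'}\Big\|\sum_{v\in a\cap b}\mathbf G_{a,v}\mathbf H_{b,v}^\dagger\Big\|^2+o(1)\Big).\tag{13}$$

After enlarging the target spaces, polar decomposition gives
$$\mathbf G_{a,v}=U_{a,v}\,\rho_{z,j,a}^{1/2},\qquad\mathbf H_{b,v}=W_{b,v}\,\sigma_{z,j,b}^{1/2}.$$
Here $U_{a,v}$ and $W_{b,v}$ are isometries, $\rho_{z,j,a}=\mathbb E[G_zG_z^\dagger\mid x_j=a]$, and $\sigma_{z,j,b}$ is defined similarly.

We claim that replacing $\rho_{z,j,a},\sigma_{z,j,b}$ by $\rho_z,\sigma_z$ changes the quantities (13) by $\lambda(\pi)\,o(1)$ in total, summed in absolute value over $j,a,b$. The coordinates of $X_z$ are independent, so Bessel's inequality gives
$$\sum_j\sum_{a\ni z_j}\alpha_a\|\rho_{z,j,a}-\rho_z\|^2\le k'^2 .$$
The columns through $z_j$ that collide with a given $a$ have total weight at most $2\kappa$. The weights $\alpha_a\beta_b$ of colliding pairs through $z_j$, summed also over $j$, total at most $\mu$. Hölder's inequality gives
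$$\sum_j\ \sum_{\substack{a,b\ni z_j\\|a\cap b|=2}}\alpha_a\beta_b\,\|\rho_{z,j,a}-\rho_z\|^{1/2}\le\mu^{3/4}(2\kappa k'^2)^{1/4}=o(1).$$
The same holds for $\sigma$. All the operators have norms bounded in terms of $k'$, and $\|\rho^{1/2}-\tilde\rho^{1/2}\|^2\le\|\rho-\tilde\rho\|_1$ for positive matrices [PS70]. This proves the claim.

After the replacement, (1) applies for each $j$ and $z'$ to the matrices $\psi_{(v,z')}$, $v\in V$. Moreover $|n_{z'}-n_z|\le\nu$ and $(t-|J|)\nu=\mu-o(1)$. Combining (9), (12) and (13), we get
$$\sum_{j\notin J}\ \sum_{|a\cap b|=2}\varphi(a,b)\,Q(\pi+(j,a,b))\ \ge\ (s_0+\delta)\mu\,Q(\pi)-\lambda(\pi)\,o(1).\tag{14}$$

**Summation.** Let $w(\pi)=w_1(|J|)\,w_2(S)$. The function $w_1$ decreases linearly from $1$ at $4\mu$ to $0$ at $L$. The function $w_2$ decreases linearly from $1$ at $(s_0+\delta/4)\mu$ to $0$ at $(s_0+\delta/2)\mu$. Both are constant outside these intervals. Deleting one collision from a pattern changes $w$ by $O(1/\mu)$.

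Multiply (14) by $w(\pi)$ and sum over $\pi$. Writing $\pi-j$ for the pattern with collision $j$ deleted, we obtain
$$\sum_{\pi:\,|J|\le L}Q(\pi)\sum_{j\in J}\varphi(x_j,y_j)\,w(\pi-j)\ \ge\ (s_0+\delta)\mu\sum_\pi Q(\pi)w(\pi)-o(1).$$
The inner sum on the left is at most $S\,w(\pi)+O(L/\mu)$, which is at most $(s_0+\delta/2)\mu\,w(\pi)+O(1)$. Hence
$$\frac{\delta\mu}2\sum_\pi Q(\pi)w(\pi)\le O(1)\,\|\mathcal Tf\|^2+o(1).$$
Since $w=1$ on $\mathcal G$, the lemma follows. ∎

### 4.4 The decomposition

*Proof of Proposition 2.4.* **Constants.** Choose $\gamma>0$ with $e^{2\mu}2^{L/2}\gamma\le\varepsilon/4$. For each integer $\ell\ge0$, put $B_\ell=2^L(1+\ell)$. By Lemma 4.2 and rescaling, there is $\tau_\ell>0$, independent of $m$, such that
$$|r|\le(1+e^{2\mu})B_\ell\ \text{ and }\ \max_v\|r\|_{{\rm op},v}\le2\tau_\ell\quad\Longrightarrow\quad(KD)^{1/4}\|\hat r\|_4\le\frac\varepsilon4+o(1).\tag{15}$$
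Let $N(\ell)$ be the bound in Lemma 1.2 for $B_\ell$ and $\tau_\ell$. Define
$$\ell_0=0,\qquad\ell_{i+1}=\ell_i+B_{\ell_i}N(\ell_i),\qquad k=2^L\ell_{\lceil\gamma^{-2}\rceil}.$$
None of these numbers depends on $m$ or $\kappa$.

Assume the system is $(k,\delta)$-sound, $\operatorname{rank}M\le KD$, and $\|M\|=1$. Let $r_*$ be the kernel supported on $\mathcal G$ whose matrix has, on $\mathcal G$, the moduli $\sqrt{P_t}$ and the phases of $M$. Then $\|r_*\|\le1$. Also $|r_*|\le2^L$, by the bound on $P_0$ in Definition 2.2. By (10),
$$\sum_{x,y}\sqrt{P_t}\,|M|\le O(\mu^{-1/2})+|\langle\hat r_*,M\rangle| .\tag{16}$$

**The part of bounded local rank.** The numbers $\min_{f\in\mathcal C_{\ell_i}}\|r_*-\mathcal Tf\|^2$ lie in $[0,1]$ and do not increase with $i$. So for some $i<\lceil\gamma^{-2}\rceil$, the decrease from $i$ to $i+1$ is at most $\gamma^2$. Put $\ell=\ell_i$, let $f\in\mathcal C_\ell$ be a minimizer, and let $r_0=r_*-\mathcal Tf$. Then $|r_0|\le B_\ell$, and $r_0$ is supported on $|J|\le L$.

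Since $\|r_0\|\le\|r_*\|$, we have
$$\|\mathcal Tf\|^2\le2|\langle r_*,\mathcal Tf\rangle|\le2\|\mathbf 1_{\mathcal G}\mathcal Tf\| .$$
Lemma 4.3 now gives
$$\|\mathcal Tf\|\le O(\mu^{-1/2})+o(1).\tag{17}$$

**A small correction.** For each $v$, let $f'_v$ be the conditional expectation of $r_0$ on $X_v\times Y_v$ given by Lemma 1.2, so that $\|r_0-f'_v\|_{{\rm op},v}\le\tau_\ell$. Writing $f'_v$ as a sum over the parts of $X_v$ shows that $f'\in\mathcal C_{B_\ell N(\ell)}$. Moreover $\langle r_0,\mathcal Tf'\rangle=\|f'\|^2$.

The family $f+2^{-L}f'$ lies in $\mathcal C_{\ell_{i+1}}$. By the choice of $i$,
$$\gamma^2\ge\|r_0\|^2-\|r_0-2^{-L}\mathcal Tf'\|^2\ge2^{-L}\|f'\|^2 .$$
Define $r_1(x,y)=f'_v(x,y)/n_v$ when $x\cap y=\{v\}$, and $r_1=0$ on all other pairs. Then
$$\|r_1\|\le e^{2\mu}\|f'\|\le e^{2\mu}2^{L/2}\gamma\le\varepsilon/4 .\tag{18}$$

**The remainder.** The kernel $r_2=r_0-r_1$ is bounded by $(1+e^{2\mu})B_\ell$. On $X_v\times Y_v$ it equals
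$$(r_0-f'_v)+f'_v\cdot(1-N_v/n_v).$$
The function $f'_v$ is a sum of $B_\ell N(\ell)$ products $g(x)h(y)$ with $|g|,|h|\le1$. Multiplying by such a product does not increase the operator norm. So by Lemma 4.1 the second term has operator norm $o(1)$, and (15) applies to $r_2$ for small $\kappa$. Since $\|M\|_{4/3}\le(KD)^{1/4}$, Hölder's inequality for Schatten norms gives
$$|\langle\hat r_2,M\rangle|\le\varepsilon/4+o(1).\tag{19}$$

Finally, $r_*=\mathcal Tf+r_1+r_2$. By (16)–(19),
$$\sum_{x,y}\sqrt{P_t}\,|M|\le O(\mu^{-1/2})+\frac\varepsilon2+o(1).$$
Choose $\mu$ so that the first term is at most $\varepsilon/4$. This determines $k$. Given $m$, choose $\kappa$ so small that the last term is at most $\varepsilon/4$. ∎

This completes the proof of Theorem 2.1.

## 5 The general case of mixed seeds and communication

The second part of Theorem 2.1 concerns all correlations of bounded PSD-rank. It therefore also applies to protocols with more resources than the given seed.

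**Corollary 5.1.** *Fix $\varepsilon\in(0,1)$ and an integer $c\ge0$. Given $(n,P)$, with $P$ written out as a matrix, it is NP-hard to distinguish the following cases.*

1. *$n$ EPR pairs generate $P$ exactly.*
2. *Every protocol whose only shared resource is a pure or mixed seed with at most $n+c$ qubits per party, and which exchanges at most $c$ qubits, has an output distribution at total variation distance at least $1-\varepsilon$ from $P$.*

*Proof.* Give Bob a purification of the seed. The resulting pure state has Schmidt rank at most $2^{n+c}$. Local operations can be implemented by isometries, and each transmitted qubit at most doubles the Schmidt rank. Measuring a pure state of Schmidt rank $r$ locally gives a correlation of PSD-rank at most $r$ [JSWZ13]. So the output has PSD-rank at most $2^{n+2c}$. Apply Theorem 2.1 with $2c$ in place of $c$. ∎

Following [JSWZ13], let $\mathsf Q_\gamma(P)$ be the least correlation complexity of a bipartite state that has fidelity at least $1-\gamma$ with the classical state $P$. Measuring such a state in the computational basis does not decrease the fidelity or increase the complexity. The minimum may therefore be taken over classical correlations.

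**Corollary 5.2.** *For every fixed $\gamma\in(0,1)$ and integer $c\ge0$, it is NP-hard to distinguish $\mathsf Q(P)\le n$ from $\mathsf Q_\gamma(P)>n+c$. In particular, it is NP-hard to approximate $\mathsf Q_\gamma(P)$ within any additive constant.*

*Proof.* Apply Theorem 2.1 with $\varepsilon<1-\gamma$, and use $\mathsf Q=\lceil\log_2\operatorname{rank}_{\rm psd}\rceil$ and $\mathsf Q_\gamma\le\mathsf Q$. ∎
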